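# A SHORT PROOF OF ALMOST SURE AND COMPLETE CONSISTENCY OF THE WAVELET REGRESSION ESTIMATOR WITH NEGATIVELY ORTHANT DEPENDENT ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding (2020) gave two consistency theorems for the wavelet estimator in fixed design regression on $[0,1]$, with centered negatively orthant dependent errors, design spacings $O(n^{-1})$ and resolution $2^m=O(n^{1/3})$, $m\to\infty$. This note derives both from a single application of Markov's inequality. At interior continuity points of a bounded regression function, the estimator is almost surely consistent if the errors have bounded moments of some order $t>3/2$. It is completely consistent if they are stochastically dominated by a variable with a finite moment of order $5/2$, where Ding assumes order $3$. The limit at the endpoints, which contains a boundary factor, is also identified. All lemmas are proved in full.

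*2020 Mathematics Subject Classification.* 60F15, 62G08, 62G20.

*Key words and phrases.* Negative orthant dependence, wavelet estimator, weighted sums, almost sure consistency, complete consistency.

## 1. Introduction

Suppose that an unknown function $g$ on $[0,1]$ is observed through

$$Y_i=g(x_i)+\vartheta_i,\qquad 1\le i\le n. \tag{1.1}$$

Here $\vartheta_1,\vartheta_2,\dots$ is a sequence of random errors, and the design $0\le x_1\le\dots\le x_n\le1$ is deterministic and may change with $n$.

Put $s_0=0$, $s_n=1$, $s_i=(x_i+x_{i+1})/2$ for $1\le i<n$, and $\Gamma_i=[s_{i-1},s_i)$. Given a real scaling function $\phi$ and an integer $m=m(n)$, the wavelet estimator of Antoniadis et al. [1] is

$$\widehat g_n(x)=\sum_{i=1}^nY_i\int_{\Gamma_i}E_m(x,s)\,ds,\qquad E_m(x,s)=2^m\sum_{k\in\mathbb Z}\phi(2^mx-k)\phi(2^ms-k). \tag{1.2}$$

Its consistency has been studied under several kinds of dependence. See, for example, Ding et al. [3] for extended negatively dependent errors and He and Chen [6] for $m$-extended negatively dependent errors. We are concerned with the following notion, for which see Joag-Dev and Proschan [7].

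**Definition 1.1.** Random variables $X_1,\dots,X_n$ are *negatively orthant dependent* (NOD) if, for all real $b_1,\dots,b_n$,

$$\mathrm P\Big(\bigcap_{i=1}^n\{X_i>b_i\}\Big)\le\prod_{i=1}^n\mathrm P(X_i>b_i),\qquad \mathrm P\Big(\bigcap_{i=1}^n\{X_i\le b_i\}\Big)\le\prod_{i=1}^n\mathrm P(X_i\le b_i).$$

A sequence is NOD if each of its finite subfamilies is.

Ding [2] obtained almost sure and complete consistency of (1.2) for NOD errors. The two theorems have separate proofs there, and each proof cuts every summand into four pieces. The pieces are handled by a Rosenthal-type inequality, an exponential inequality, a count of moderately large summands, a subsequence argument and Kronecker's lemma. The bounds for the weights and the bias are quoted.

The convergence of the random part of the estimator can also be deduced from Lita da Silva [8, Theorem 2 and Corollary 1], which is the most direct earlier treatment of both cases that we know. That work proves a Bennett inequality and applies it after two different truncations. Each truncation needs recentering, a variance estimate and an estimate of the remainder sum. In the almost sure case the remainder is treated by dyadic blocks.

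The proof below needs none of these steps. One estimate, Lemma 3.3, reduces both theorems to showing that the largest summand tends to zero, which takes a few lines in each case.

The device behind that estimate, capping the summands from above inside an exponential, is due to Fuk and Nagaev [5]. See [4] and [8, Lemma 2] for versions under negative dependence. We shorten its use in two ways. First, the exponential parameter is fixed at $\log n$, so one crude inequality for $e^v$ suffices and nothing has to be optimized. Second, the restriction on the largest summand stays inside the probability, so the same estimate serves both modes of convergence.

The exponent $5/2$ and the count that produces it go back to the work of Pruitt [9] and Rohatgi [10] on independent summands. Related results for negatively dependent arrays are in Sung [11]. Our contribution is the short common proof, and we claim no new limit theorem for weighted sums.

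Section 2 states the results, Section 3 proves three lemmas, and Section 4 deduces the theorems. We write $c(g)$ for the set of points of $[0,1]$ at which $g$ is continuous, $I(\cdot)$ for an indicator, $a^\pm=\max(\pm a,0)$, and $\log$ for the natural logarithm. The letter $C$ denotes finite constants that do not depend on $n$ or $i$.

## 2. Assumptions and main results

**Definition 2.1.** The sequence $\{\vartheta_i\}$ is *stochastically dominated* by $X$ if $\mathrm P(|\vartheta_i|>y)\le C\,\mathrm P(|X|>y)$ for all $i\ge1$ and $y\ge0$.

**Definition 2.2.** Random variables $U_n$ converge *completely* to a constant $u$ if $\sum_n\mathrm P(|U_n-u|>\varepsilon)<\infty$ for every $\varepsilon>0$.

We use the following assumptions.

(B1) $g$ is bounded on $[0,1]$.

(B2) $\phi$ is continuous and compactly supported, its integer translates are orthonormal, and $\int_{\mathbb R}\phi=1$.

(B3) $\max_{1\le i\le n}(s_i-s_{i-1})=O(n^{-1})$ and $m\to\infty$.

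(B4) $2^m=O(n^{1/3})$.

To cover the endpoints, define

$$\kappa(x)=1\quad(0<x<1),\qquad \kappa(0)=\int_0^\infty E_0(0,u)\,du,\qquad \kappa(1)=\int_{-\infty}^0E_0(0,u)\,du .$$

**Theorem 2.1.** *Assume* (B1)–(B4). *Let the errors be NOD with* $\mathrm E\vartheta_i=0$ *and* $\sup_{i\ge1}\mathrm E|\vartheta_i|^t<\infty$ *for some $t>3/2$. Then, for every $x\in c(g)$,*

$$\widehat g_n(x)\to\kappa(x)g(x)\quad\text{a.s.}$$

*In particular, the limit is $g(x)$ if $0<x<1$ or $g(x)=0$.*

**Theorem 2.2.** *Assume* (B1)–(B4). *Let the errors be NOD with* $\mathrm E\vartheta_i=0$, *and stochastically dominated by $X$ with* $\mathrm E|X|^{5/2}<\infty$. *Then, for every $x\in c(g)$,*

$$\widehat g_n(x)\to\kappa(x)g(x)\quad\text{completely}.$$

*In particular, the limit is $g(x)$ if $0<x<1$ or $g(x)=0$.*

**Remark 2.1.** Assumptions (A1)–(A4) of [2] imply (B1)–(B4). There $g$ is Lipschitz of some positive order and lies in a Sobolev space $H^\nu$ with $\nu>1/2$. The scaling function is regular, Lipschitz and compactly supported, with $\widehat\phi(0)=\int\phi=1$. Orthonormality is the usual normalization, under which $E_m$ is the projection kernel used in [1, 2]. The conditions in (B3) and (B4) appear in (A3) and (A4). Finally, Theorem 2.2 of [2] assumes $\mathrm E|X|^3<\infty$, which implies our moment condition.

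**Remark 2.2.** In [2] the limit is stated to be $g(x)$, and the endpoints are not excluded. If $g\in H^\nu$ is understood for the extension of $g$ by zero, then $\nu>1/2$ forces $g(0)=g(1)=0$, and our theorems give that statement on all of $[0,1]$.

If other extensions are allowed, the statement can fail at an endpoint. Indeed, (3.2) below gives $\kappa(0)+\kappa(1)=1$. So for $g\equiv1$ on $[0,1]$, the estimator cannot tend to $1$ at both ends. Since Theorems 2.1 and 2.2 identify the limit at every point of $c(g)$, they contain the conclusions of [2] wherever those conclusions hold.

## 3. Some lemmas

From now on assume (B1)–(B4), fix $x\in c(g)$, and put

$$w_{ni}=\int_{\Gamma_i}E_m(x,s)\,ds,\qquad S_n=\sum_{i=1}^nw_{ni}\vartheta_i,\qquad M_n=\max_{1\le i\le n}|w_{ni}\vartheta_i| .$$

The first two lemmas are standard in substance (compare [1] and [12]). We prove them to keep the argument self-contained.

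**Lemma 3.1.**

(i) *There is a constant $K$ such that $\max_i|w_{ni}|\le Kn^{-2/3}$ and $\sum_i|w_{ni}|\le K$ for all $n$.*

(ii) $\sum_iw_{ni}g(x_i)\to\kappa(x)g(x)$.

*Proof.* Let $\phi$ be supported in an interval of length $L$. The series in (1.2) has at most $L+1$ nonzero terms, and it has none if $2^m|x-s|>L$. Hence

$$|E_m(x,s)|\le C\,2^m I(|x-s|\le L2^{-m}). \tag{3.1}$$

Integration over $\Gamma_i$ gives $|w_{ni}|\le C2^m/n\le Cn^{-2/3}$, and integration over $[0,1]$ gives $\sum_i|w_{ni}|\le C$. This proves (i).

By (3.1) and (B3), $w_{ni}\ne0$ implies $|x_i-x|\le L2^{-m}+C/n$, and this bound tends to zero. Continuity at $x$ and (i) give $\sum_iw_{ni}(g(x_i)-g(x))\to0$. It remains to show that $\sum_iw_{ni}\to\kappa(x)$.

The function $\Phi(y)=\sum_k\phi(y-k)$ is continuous and has period $1$. By (B2),

$$\int_0^1\Phi=\int_{\mathbb R}\phi=1,\qquad \int_0^1\Phi^2=\sum_k\int_{\mathbb R}\phi(y)\phi(y-k)\,dy=1 .$$

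Thus $\int_0^1(\Phi-1)^2=0$, and so

$$\int_{\mathbb R}E_0(y,u)\,du=\Phi(y)=1\qquad(y\in\mathbb R). \tag{3.2}$$

Now $\sum_iw_{ni}=\int_0^{2^m}E_0(2^mx,u)\,du$, and the integrand vanishes for $|u-2^mx|>L$. For large $m$ this integral equals $\kappa(x)$. This follows from (3.2) if $0<x<1$, from the definition if $x=0$, and from $E_0(2^m,u)=E_0(0,u-2^m)$ if $x=1$. □

**Lemma 3.2.** *Let $X_1,\dots,X_n$ be NOD. Let $f_1,\dots,f_n:\mathbb R\to[0,\infty)$ be continuous and monotone in the same direction. Then*

$$\mathrm E\prod_{i=1}^nf_i(X_i)\le\prod_{i=1}^n\mathrm Ef_i(X_i).$$

*Proof.* By taking limits, the inequalities of Definition 1.1 also hold when some $b_i$ are infinite. If the $f_i$ are nondecreasing, each event $\{f_i(X_i)>y_i\}$ has the form $\{X_i>b_i\}$. Therefore

$$\mathrm P\big(f_i(X_i)>y_i\text{ for all }i\big)\le\prod_i\mathrm P\big(f_i(X_i)>y_i\big).$$

Integrate over $(y_1,\dots,y_n)\in(0,\infty)^n$ and apply Tonelli's theorem. If the $f_i$ are nonincreasing, do the same with the events $\{f_i(X_i)\ge y_i\}$, which have the form $\{X_i\le b_i\}$. □

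**Lemma 3.3.** *Let the errors be NOD with* $\mathrm E\vartheta_i=0$ *and* $\sup_i\mathrm E|\vartheta_i|^{3/2}<\infty$. *Then, for every $\varepsilon>0$,*

$$\mathrm P\big(|S_n|>\varepsilon,\ M_n\le\varepsilon/16\big)=O(n^{-2}).$$

*Proof.* After multiplying the errors by $4/\varepsilon$, we may take $\varepsilon=4$. We use the inequality

$$e^{\min(v,c)}\le1+v+e^c|v|^{3/2}\qquad(v\in\mathbb R,\ c\ge0). \tag{3.3}$$

To check it, note that $|e^s-1|\le e^c\min(1,|s|)\le e^c|s|^{1/2}$ for $s\le c$. Integration between $0$ and $v$ gives (3.3) for $v\le c$. For $v\ge c$ the left side is constant and the right side increases.

Let $(a_i)_{i\le n}$ be one of the four vectors $\pm(w_{ni}^+)_{i\le n}$, $\pm(w_{ni}^-)_{i\le n}$, and set

$$Z_n=\prod_{i=1}^n n^{\min(a_i\vartheta_i,\,1/4)} .$$

The $a_i$ have a common sign, so Lemma 3.2 applies to this product. Also $\sum_i|a_i|^{3/2}\le K^{3/2}n^{-1/3}$ by Lemma 3.1(i). Apply (3.3) with $v=a_i\vartheta_i\log n$ and $c=\frac14\log n$. Since $\mathrm E\vartheta_i=0$,

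$$\mathrm EZ_n\le\prod_{i=1}^n\Big(1+Cn^{1/4}(\log n)^{3/2}|a_i|^{3/2}\Big)\le\exp\Big(Cn^{-1/12}(\log n)^{3/2}\Big)=O(1).$$

Markov's inequality gives $\mathrm P(Z_n>n^2)=O(n^{-2})$.

If $|S_n|>4$, then $\sum_ia_i\vartheta_i>2$ for at least one of the four vectors. If also $M_n\le1/4$, then for that vector $Z_n=n^{\sum_ia_i\vartheta_i}>n^2$. Adding the four probabilities proves the lemma. □

## 4. Proofs of the main results

By (1.1) and (1.2), $\widehat g_n(x)=\sum_iw_{ni}g(x_i)+S_n$. In view of Lemma 3.1(ii), it suffices to show that $S_n\to0$ in the required sense.

*Proof of Theorem 2.1.* Since $2t/3>1$, the series $\sum_i(i^{-2/3}|\vartheta_i|)^t$ has finite expectation. Hence $i^{-2/3}\vartheta_i\to0$ a.s. For each fixed $k$, Lemma 3.1(i) gives

$$M_n\le Kn^{-2/3}\max_{i\le k}|\vartheta_i|+K\sup_{i>k}i^{-2/3}|\vartheta_i| .$$

Letting $n\to\infty$ and then $k\to\infty$ shows that $M_n\to0$ a.s.

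Fix $\varepsilon>0$. By Lemma 3.3 and the Borel–Cantelli lemma, almost surely only finitely many of the events $\{|S_n|>\varepsilon,\ M_n\le\varepsilon/16\}$ occur. Since $M_n\to0$ a.s., it follows that $\limsup_n|S_n|\le\varepsilon$ a.s. Now let $\varepsilon\to0$ along a sequence. □

*Proof of Theorem 2.2.* Integrating the tail bound in Definition 2.1 gives $\sup_i\mathrm E|\vartheta_i|^{3/2}\le C\,\mathrm E|X|^{3/2}<\infty$. Fix $\varepsilon>0$. By Lemma 3.3,

$$\mathrm P(|S_n|>\varepsilon)\le Cn^{-2}+\mathrm P(M_n>\varepsilon/16).$$

Put $V=16|X|/\varepsilon$. By Lemma 3.1(i), the number of indices $i\le n$ with $|w_{ni}|V>1$ is at most $KV$, and it is zero unless $n<(KV)^{3/2}$. The union bound and stochastic domination therefore give

$$\sum_{n=1}^\infty\mathrm P(M_n>\varepsilon/16)\le C\,\mathrm E\sum_{n=1}^\infty\sum_{i=1}^nI(|w_{ni}|V>1)\le C\,\mathrm E\big[(KV)^{5/2}\big]<\infty .$$

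Hence $\sum_n\mathrm P(|S_n|>\varepsilon)<\infty$. □

## References

[1] A. Antoniadis, G. Grégoire, and I. W. McKeague, *Wavelet methods for curve estimation*, J. Amer. Statist. Assoc. **89** (1994), no. 428, 1340–1353.

[2] L. Ding, *Almost sure and complete consistency of the estimator in nonparametric regression model for negatively orthant dependent random variables*, Bull. Korean Math. Soc. **57** (2020), no. 1, 51–68.

[3] L. Ding, P. Chen, and Y. Li, *Consistency for wavelet estimator in nonparametric regression model with extended negatively dependent samples*, Statist. Papers (2018). https://doi.org/10.1007/s00362-018-1050-9

[4] V. Fakoor and H. A. Azarnoosh, *Probability inequalities for sums of negatively dependent random variables*, Pakistan J. Statist. **21** (2005), 257–264.

[5] D. Kh. Fuk and S. V. Nagaev, *Probability inequalities for sums of independent random variables*, Theory Probab. Appl. **16** (1971), no. 4, 643–660.

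[6] Q. He and M. Chen, *Consistency properties for the wavelet estimator in nonparametric regression model with dependent errors*, J. Inequal. Appl. **2021** (2021), Paper No. 152.

[7] K. Joag-Dev and F. Proschan, *Negative association of random variables, with applications*, Ann. Statist. **11** (1983), no. 1, 286–295.

[8] J. Lita da Silva, *Strong laws of large numbers for arrays of row-wise extended negatively dependent random variables*, arXiv:1904.01327 (2019).

[9] W. E. Pruitt, *Summability of independent random variables*, J. Math. Mech. **15** (1966), 769–776.

[10] V. K. Rohatgi, *Convergence of weighted sums of independent random variables*, Proc. Cambridge Philos. Soc. **69** (1971), 305–307.

[11] S. H. Sung, *On complete convergence for weighted sums of arrays of dependent random variables*, Abstr. Appl. Anal. **2011** (2011), Art. ID 630583, 11 pp.

[12] R. L. Taylor, R. F. Patterson, and A. Bozorgnia, *A strong law of large numbers for arrays of rowwise negatively dependent random variables*, Stochastic Anal. Appl. **20** (2002), no. 3, 643–656.
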